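# Optimal Confidence Sets for the On/Off RNA Velocity Model with an Unknown Distribution of Cell Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wang, Yang and Zhou proposed algorithms that fix the relative time scales of genes in RNA velocity analysis, together with confidence intervals of length of order $n^{-1/2}$ derived for uniformly distributed cell times. This paper determines what a snapshot of $n$ cells can support when the time distribution is unknown. We treat the on/off model with a fixed number $d$ of genes, a gene-shared time, zero initial abundance, and either Poisson noise or Gaussian noise of known variance. At the true parameter we assume that each gene has different splicing and degradation rates, that switching times are distinct, and that the time density is bounded below until after the last switch. Four results are proved: (1) All kinetic parameters and the time distribution are identifiable once the unit of time is fixed. (2) The profile Fisher information is zero if the splicing and degradation rates are rationally independent, and nondegenerate if they are commensurate. (3) An explicit confidence set is valid for every $n$ and every time distribution. For almost every parameter its diameter is at most $n^{-1/2}\exp\{(\log n)^{1/(4d-1)+o(1)}\}$ with high probability, and no valid confidence set improves the exponent $1/(4d-1)$. (4) On every open set of parameters the minimax error is $n^{-o(1)}$, even for smooth time densities close to the uniform one.

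## 1 Introduction

Single-cell RNA sequencing records each cell once, at an unobserved moment of its development. RNA velocity [1] recovers dynamics from such a snapshot by comparing unspliced and spliced counts. In the dynamical model of scVelo [2], analyzed in [3], each gene is transcribed at a constant rate until it is switched off. The kinetic parameters must be inferred together with the latent times of the cells.

Much subsequent work concerns the scale and reliability of this inference. The method κ-velo [5] calibrates genes against each other by using cell numbers as a proxy for elapsed time, and veloVI [6] reports posterior uncertainty. Gorin et al. [7] stress the role of the distribution of sampling times, and Chronocell [8] fits count models with a prescribed distribution. Our starting point is the paper of Li, Wang, Yang and Zhou [4]. They compute gene-specific re-scaling constants and a shared time by optimization, and derive Fisher information intervals under the working assumption of uniform cell times. Recent identifiability theory for regulatory parameters [9] takes the trajectories and kinetic rates as known.

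In an experiment, however, the time distribution is shaped by proliferation, death and sampling, and it is not known. Two questions behind [4] then remain open: how accurately does a snapshot determine the rates and relative time scales, and how wide must a valid error bar be?

With an unknown time distribution the model is a semiparametric mixture in the sense of Kiefer and Wolfowitz [10]. The closest results are those of Taupin [11] and Butucea and Taupin [12] on nonlinear errors-in-variables regression, who give upper bounds and sufficient conditions for the rate $n^{-1/2}$. Vanishing information is known in other mixtures [13, 14]. We use three earlier ideas: exact or approximate moment conditions that eliminate a latent variable [15, 16], moment comparison and projection for mixtures [17], and the link between polynomials on exponential curves and Diophantine approximation [18]. Arithmetic effects on statistical rates also occur in boxcar deconvolution [19]. To our knowledge, neither lower bounds nor optimal rates were known for the present model.

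Under the regularity assumptions of Section 2.1, our contributions are as follows.

- **Time-Scale Fixation.** One snapshot identifies all rates, all switching times and the time distribution, up to the global unit of time (Theorem 1).
- **Information Content.** The profile Fisher information vanishes at almost every parameter, although it is nondegenerate on a dense set. At almost every parameter we find the sharp stability estimate that replaces it (Theorem 2).
- **Uncertainty Quantification.** At almost every parameter, the optimal size of a valid confidence set is
$$n^{-1/2}\exp\big\{(\log n)^{\frac1{4d-1}+o(1)}\big\},$$
and an explicit construction attains it (Theorem 3). The exponent is $1/3$ for a single gene and decreases with every gene that shares the clock.
- **Worst-Case Accuracy.** No estimator has a polynomial rate uniformly on an open set of parameters. For $d\ge2$ this already fails for each re-scaling constant (Theorem 4).

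Sections 2–5 treat these points in turn, and Section 6 discusses their scope. Technical proofs are in the appendices.

## 2 Identification of the rates and time re-scaling constants

### 2.1 Problem setup

Fix $d\ge1$ and $T>0$. For genes $g=1,\dots,d$ and $0\le t\le T$, let
$$
\dot u_g=\alpha_g\mathbf 1_{\{t\le\tau_g\}}-\beta_gu_g,\qquad \dot s_g=\beta_gu_g-\gamma_gs_g,\qquad u_g(0)=s_g(0)=0. \tag{1}
$$
A given set of genes, possibly empty, switches off at unknown times $\tau_g\in(0,T)$. The other genes have $\tau_g=\infty$. We fix the unit of time by $\beta_1=1$, so that $\beta_2,\dots,\beta_d$ are the re-scaling constants of [4].

The unknown rates and switching times form the parameter $\theta$. It ranges over a product $\Theta$ of nondegenerate compact intervals, contained in $(0,\infty)$ for rates and in $(0,T)$ for switching times. Put
$$
D=2d,\qquad x_\theta=(u_1,s_1,\dots,u_d,s_d),\qquad \lambda=(\beta_1,\gamma_1,\dots,\beta_d,\gamma_d).
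$$
The map $(\theta,t)\mapsto x_\theta(t)$ is Lipschitz.

The cell times $t_1,\dots,t_n$ are independent with an unknown law $G$ on $[0,T]$. Given $t_c$, the observation $Y_c\in\mathbb R^D$ has independent coordinates and mean $x_\theta(t_c)$. The coordinates are either Gaussian with known variance $\sigma^2>0$, as in [4], or Poisson. The Poisson case is the exact law of the stochastic version of (1) [3, 20]. We write $\mu_{\theta,G}$ for the law of $x_\theta(t_c)$ and $P_{\theta,G}$ for the law of the observations.

We call $(\theta,G)$ **regular** if:

- $\theta$ is interior to $\Theta$, $\beta_g\ne\gamma_g$ for every $g$, and the finite switching times are distinct;
- $G(dt)\ge c_G\,dt$ on $[0,T_0]$, for some $c_G>0$ and some $T_0>0$ exceeding all finite switching times.

Competing pairs $(\theta',G')$ are never required to be regular.

Throughout, $|\cdot|$ is the $\ell^1$ norm, $0\in\mathbb N$, $z^k=\prod_jz_j^{k_j}$, and exponentials of vectors are taken coordinatewise. Constants $c,C>0$ may change from line to line. They may depend on the model, the true pair and fixed auxiliary choices.

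### 2.2 Identification through the shape of the trajectory

**Theorem 1.** *Let $(\theta,G)$ be regular.*

*(i) If $\mu_{\theta',G'}=\mu_{\theta,G}$, and in particular if $P_{\theta',G'}=P_{\theta,G}$, then $(\theta',G')=(\theta,G)$.*

*(ii) For every parameter direction $h\neq0$, there is an open interval in $(0,T_0)$, free of switching times, on which $\partial_hx_\theta(t)$ is not a multiple of $\dot x_\theta(t)$.*

*Proof.* With $K_g(a)=\beta_g\int_0^ae^{(\beta_g-\gamma_g)b}\,db$, variation of constants gives
$$
u_g(t)=\alpha_g\int_{(t-\tau_g)_+}^te^{-\beta_ga}\,da,\qquad s_g(t)=\alpha_g\int_{(t-\tau_g)_+}^te^{-\beta_ga}K_g(a)\,da .
$$
Thus $s_g/u_g$ is a weighted average of a strictly increasing function over a window that moves to the right. It is strictly increasing, so every trajectory is injective. We also see that all coordinates are positive for $t>0$, and that $\dot s_g(\tau_g)>0$ when $\tau_g$ is finite.

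Near the origin the trajectory is a graph $x=X_\theta(u_1)$, analytic in $(\theta,u_1)$. Taylor expansion gives
$$
u_g=\frac{\alpha_g}{\alpha_1}u_1+O(u_1^2),\qquad s_g=\frac{\beta_g}{2\alpha_g}u_g^2+\frac{\beta_g(2\beta_g-\gamma_g)}{6\alpha_g^2}u_g^3+O(u_g^4).
$$
Since $\beta_1=1$, these coefficients determine successively $\alpha_1$, all $\alpha_g$, all $\beta_g$ and all $\gamma_g$. Hence the rates are smooth functions of the first three derivatives of $X_\theta$ at $0$.

(i) The law of the observations determines the moments of the compactly supported measure $\mu_{\theta,G}$ (see (2) below), and hence the measure. Equality of the measures implies $x_\theta([0,T_0])\subset x_{\theta'}([0,T])$. By injectivity, $x_\theta=x_{\theta'}\circ\phi$ on $[0,T_0]$, with $\phi$ continuous and increasing and $\phi(0)=0$. So the graphs near the origin agree, and therefore so do the rates.

For a switching gene, $u_g$ has its only local maximum at the switching time, so $\phi(\tau_g)=\tau_g'$. Comparing the peak values $\alpha_g(1-e^{-\beta_g\tau_g})/\beta_g$ gives $\tau_g=\tau_g'$. Injectivity then gives $G=G'$.

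(ii) Suppose $\partial_hx_\theta$ is tangent to the trajectory for all small $t$. Then $\partial_hX_\theta$ is a multiple of $X_\theta'$. Their first coordinates are $0$ and $1$, so $\partial_hX_\theta=0$, and $h$ changes only switching times. Let $\tau_g$ be the earliest one that it changes. As $t\downarrow\tau_g$, the vector $\partial_hx_\theta(t)$ tends to a nonzero multiple of the $u_g$ coordinate vector. Since $\dot s_g(\tau_g)>0$, it is not tangent just after $\tau_g$. ∎

The switching times divide $[0,T]$ into closed intervals, which we call **stages**. On each stage the trajectory is an exponential curve in suitable coordinates.

**Lemma 1.** *Let $(\theta,G)$ be regular. For every stage $I$ and base time $t_0\in[0,T]$ there is an invertible affine map $L_I$ of $\mathbb R^D$, acting gene by gene, with*
$$L_Ix_\theta(t)=e^{-\lambda(t-t_0)},\qquad t\in I.$$
*For all but finitely many $t$ in any other stage, the point $p=L_Ix_\theta(t)$ has nonzero coordinates and $(\log|p_j|)_j\notin\mathbb R\lambda$.*

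All lemmas in the main text are proved in Appendix A.

## 3 Information content of a snapshot

### 3.1 Problem setup

Choose $R\ge1$ that bounds all coordinates of all trajectories, and also $\sigma^2$ in the Gaussian case. For $k\in\mathbb N^D$ define
$$U_k(y)=\prod_j\sigma^{k_j}\mathrm{He}_{k_j}(y_j/\sigma)\quad\text{or}\quad U_k(y)=\prod_jy_j(y_j-1)\cdots(y_j-k_j+1)$$
in the Gaussian and Poisson cases respectively. Here $\mathrm{He}_i$ is the monic Hermite polynomial for the standard normal law. For an observation $Y$ with mean $x$,
$$
\mathbb E[U_k(Y)\mid x]=x^k. \tag{2}
$$
Write $\mathsf m(\mu)=(\int x^kd\mu)_k$, and put
$$
V_k=\big(R+\sqrt{R|k|}\big)^{|k|},\qquad \|\mathsf m\|_*^2=\sum_{k\in\mathbb N^D}2^{-|k|-D}\,\frac{\mathsf m_k^2}{V_k^2}.
$$
For probability measures $\mu,\mu'$ on $[0,R]^D$, let $p_\mu,p_{\mu'}$ be the densities of one noisy observation. We use the two distances
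$$
\rho=\|\mathsf m(\mu)-\mathsf m(\mu')\|_*,\qquad H=\|\sqrt{p_\mu}-\sqrt{p_{\mu'}}\|_2 .
$$
For a polynomial $F=\sum a_kx^k$ we use the submultiplicative norm $\|F\|_M=\sum|a_k|M^{|k|}$.

**Lemma 2.** *(i) $\mathbb E[U_k(Y)^2\mid x]\le V_k^2$ on $[0,R]^D$, and $\rho\le2H$.*

*(ii) Suppose $\mu([c_0,R]^D)\ge c_0>0$. Let $L$ be an invertible affine map and put $\mathsf d_j=\max_{|k|\le j}|\int(Lx)^k\,d(\mu-\mu')|$. Then*
$$H^2\le\sum_{j\ge1}C^j\mathsf d_j^2/j!,$$
*where $C$ depends only on the model, $c_0$ and $L$.*

*(iii) If $\deg F\le C_1M$ and $M$ is large enough in terms of $C_1$ and $R$, then $|\int F\,d(\mu-\mu')|\le2^{D/2}\|F\|_M\,\rho$.*

Fix a regular pair $(\theta,G)$ and put $\mu=\mu_{\theta,G}$. Taking $\mu'=\mu_{\theta',G'}$, define
$$
\mathcal H(\theta')=\inf_{G'}H,\qquad \mathcal R(\theta')=\inf_{G'}\rho .
$$
These measure how visible a parameter error remains after the time distribution has been adjusted to hide it. The **profile Fisher information** in direction $h$ is $\liminf_{\delta\to0}4\mathcal H(\theta+\delta h)^2/\delta^2$.

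Recall that $\lambda_1=1$. We call $\lambda$ **commensurate** if $\lambda\in\mathbb Q^D$, and **rationally independent** if $\langle k,\lambda\rangle\ne0$ for all $k\in\mathbb Z^D\setminus\{0\}$. It is of **Roth type** if for every $\kappa>0$ there is $c_\kappa>0$ with
$$
|\langle k,\lambda\rangle|\ge c_\kappa|k|^{-(D-1)-\kappa},\qquad k\in\mathbb Z^D\setminus\{0\}. \tag{3}
$$
By the Borel–Cantelli lemma, (3) holds for Lebesgue-almost every $\theta$.

### 3.2 The sharp stability estimate

Set
$$\Delta=|\theta'-\theta|,\qquad M=\log\frac1\Delta,\qquad \chi=\frac1{2D-1}=\frac1{4d-1}.$$

**Theorem 2.** *Let $(\theta,G)$ be regular. Both $\mathcal H$ and $\mathcal R$ are bounded away from zero outside any neighborhood of $\theta$. As $\Delta\to0$, uniformly in the direction of $\theta'-\theta$, each of them:*

*(a) lies between $c\Delta$ and $C\Delta$ if $\lambda$ is commensurate;*

*(b) is $o(\Delta)$ if $\lambda$ is rationally independent;*

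*(c) equals $\Delta\exp\{-M^{\chi+o(1)}\}$ if $\lambda$ is of Roth type.*

*The upper bounds are achieved by $G'=G+\nu\,dt$, where $\nu$ is smooth and tends to zero in every $C^r$ norm.*

The first assertion follows from Theorem 1(i). Indeed, the pairs $(\theta',G')$ form a compact space under weak convergence, $\rho$ is continuous on it, and $\rho=0$ forces $\mu'=\mu$. Since $\mathcal R\le2\mathcal H$, it remains to bound $H$ from above and $\rho$ from below. This is done in the next two subsections.

**Remark 1.** The following count is a guide to the proof. On a stage, the monomial $z^k$ becomes $e^{-\omega t}$ with $\omega=\langle k,\lambda\rangle$. At degree $m$, the numbers $\sqrt\omega$ are typically $m^{1/2-D}$ apart. Changes of the time distribution turn out to have resolution about $M^{-1/2}$ in the variable $\sqrt\omega$. The two scales meet at $m=M^\chi$.

### 3.3 Upper bounds through a change of the time distribution

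In case (a), take $G'=G$. Then $\mathsf d_j\le C^j\Delta$, and Lemma 2(ii) gives $H\le C\Delta$.

For (b) and (c) we interpolate the moments. Write
$$\hat\nu(\omega)=\int e^{-\omega t}\nu(t)\,dt,\qquad \delta_m=\min_{k\in\mathbb Z^D,\ 0<|k|\le2m}|\langle k,\lambda\rangle|\le1.$$

**Lemma 3.** *Let $\lambda$ be rationally independent, $I_0\subset(0,T)$ an open interval, and $\kappa>0$. For any $m\ge1$ and numbers $|b_k|\le1$, indexed by $k\in\mathbb N^D$ with $|k|\le m$, there is $\nu\in C_c^\infty(I_0)$ such that, for every $r$,*
$$
\hat\nu(\langle k,\lambda\rangle)=b_k,\qquad \sup_{\omega\ge0}|\hat\nu(\omega)|\le C^m,\qquad \|\nu\|_{C^r}\le\exp\{C_r(m/\delta_m^2)^{1+\kappa}\}.
$$

Let $L$ be the map of Lemma 1 for the first stage, with base time $0$. Let $I_0$ lie in that stage and in $(0,T_0)$. Put
$$b_k=\int(Lx)^k\,d(\mu_{\theta,G}-\mu_{\theta',G}),$$
so that $b_0=0$ and $|b_k|\le C^{|k|}\Delta$. Choose integers $m=m(\Delta)\to\infty$ with
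$$
(m/\delta_m^2)^{1+\kappa}=o(M). \tag{4}
$$
After scaling, Lemma 3 gives $\nu$ with $\hat\nu(\langle k,\lambda\rangle)=b_k$ for $|k|\le m$. It satisfies $|\hat\nu|\le C^m\Delta$ on $[0,\infty)$ and $\|\nu\|_{C^r}\le\Delta^{1-o(1)}$. Since $\int\nu=b_0=0$, the measure $G'=G+\nu\,dt$ is a probability measure for small $\Delta$.

For every $k$,
$$
\int(Lx)^k\,d(\mu'-\mu)=\hat\nu(\langle k,\lambda\rangle)-b_k+\int\big[(Lx_{\theta'})^k-(Lx_\theta)^k\big]\nu\,dt .
$$
Hence $\mathsf d_j\le C^j\Delta(\mathbf 1_{\{j>m\}}+\|\nu\|_\infty)$. As $m=o(M)$, Lemma 2(ii) gives, for small $\Delta$,
$$
H\le C\Delta\big(C^m/\sqrt{m!}+\|\nu\|_\infty\big)\le\Delta e^{-m}.
$$
This proves (b). If $\lambda$ is of Roth type and $0<\eta<\chi$, then $m=\lceil M^{\chi-\eta}\rceil$ satisfies (4) for small $\kappa$. This proves the upper bound in (c).

### 3.4 Lower bounds through approximate equations of the trajectory

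For rationally independent rates, no nonzero polynomial vanishes on the curve $e^{-\lambda t}$. The next lemma supplies polynomials of moderate norm that almost vanish on it and still have a large normal derivative.

**Lemma 4.** *Let $\lambda$ be of Roth type, $\zeta\in\mathbb R^D\setminus\mathbb R\lambda$ and $0<\eta<1/2$. Put $m=M^{\chi+\eta}$. There are a fixed vector $w$ with $\langle w,\zeta\rangle>0$ and, for all large $M$, a real polynomial $F$ such that:*

*(i) $\deg F\le CM$ and $\|F\|_{M^2}\le M^{Cm}$;*

*(ii) $|F(e^{-\lambda t})|\le e^{-2M}$ for $-T\le t\le T$;*

*(iii) $\nabla F(1,\dots,1)=mw+o(m)$;*

*(iv) $|F(p)|\ge e^{-Cm}$ whenever $|p_j|=e^{\zeta_j}$ for all $j$.*

We prove the lower bound in (c). By compactness, it suffices to consider a sequence of pairs $(\theta',G')$ along which $\Delta\to0$ and $h=(\theta'-\theta)/\Delta$ tends to some $h_0$. We construct one polynomial that distinguishes $\mu'$ from $\mu$.

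*Step 1: isolating a stage.* Use Theorem 1(ii) and Lemma 1 to choose a stage $I$ and an interior time $t_0<T_0$ of $I$ with two properties:

- $\partial_{h_0}x_\theta(t_0)$ is not tangent to the trajectory;
- for each other stage $I'$, with base time $0$, the point $p^{I'}=L_{I'}x_\theta(t_0)$ has nonzero coordinates and $(\log|p^{I'}_j|)_j\notin\mathbb R\lambda$.

Let $L=L_I$ have base time $t_0$. Its linear part sends $\dot x_\theta(t_0)$ to $-\lambda$, so it sends $\partial_{h_0}x_\theta(t_0)$ to some $\zeta\notin\mathbb R\lambda$. Let $F$ be the polynomial of Lemma 4 for this $\zeta$, composed with $L$. For each $I'\ne I$, take the polynomial of Lemma 4 for $(\log|p_j^{I'}|)_j$ and compose it with $L_{I'}$. Let $\Pi$ be the product of these, with $\Pi=1$ if there is only one stage.

For large $M$, a fixed affine substitution satisfies $\|P\circ L\|_M\le\|P\|_{M^2}$. Thus, with $E=M^{Cm}$,
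$$
\|F\|_M,\ \|\Pi\|_M\le E,\qquad |\Pi(x_\theta(t_0))|\ge E^{-1},
$$
and
$$
|F(x_\theta)|\le\Delta^2\ \text{ on }I,\qquad |\Pi(x_\theta)|\le E\Delta^2\ \text{ on the other stages}. \tag{5}
$$
We use here and below that, for large $M$, a polynomial and its first two derivatives are bounded on any fixed bounded set by $C$ times its norm.

*Step 2: the first-order response.* For $t\in I$ put
$$\psi(t)=\langle\nabla F(x_\theta(t)),\partial_hx_\theta(t)\rangle .$$
By Lemma 4(iii), eventually $\psi(t_0)\ge1$. The function $\psi$ extends to an entire function, bounded by $CE$ on any fixed disc.

On $I$, the coordinate $z=(Lx)_1=e^{-(t-t_0)}$ lies in $[e^{-T},e^T]$. The function $\psi(t_0-\log z)$ is holomorphic and bounded by $CE$ on $|z-e^T|\le e^T-e^{-T}/2$. Its Taylor series at $e^T$ therefore converges geometrically on $[e^{-T},e^T]$. Truncation at degree $O(\log E)$ gives a polynomial $Q(x)$ with
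$$
|Q(x_\theta(t))-\psi(t)|\le E^{-9}\ \text{ on }I,\qquad \|Q\|_M\le E_1:=\exp(Cm\log^2M).
$$
We may assume $E_1\ge E$. Note that $E_1=\Delta^{-o(1)}$. The test polynomial is
$$\Phi=(F-\Delta Q)\,Q\,\Pi^2,\qquad \deg\Phi\le CM,\qquad\|\Phi\|_M\le2E_1^4 .$$

*Step 3: $\Phi$ is small on the whole trajectory of $\theta'$.* Suppose $t\in I$ is at distance more than $\Delta$ from every switching time of $\theta$. Then $x_{\theta'}=x_\theta+\Delta\partial_hx_\theta+O(\Delta^2)$ at $t$, so
$$F(x_{\theta'})=\Delta\psi+O(E\Delta^2),\qquad Q(x_{\theta'})=\psi+O(E^{-9}).$$
It follows that $|\Phi(x_{\theta'}(t))|\le C\Delta E^{-6}$.

For every other $t\in[0,T]$, the point $x_{\theta'}(t)$ is within $C\Delta$ of the trajectory of $\theta$ on a stage other than $I$. By (5), $|\Pi|\le CE\Delta$ at this point, and so $|\Phi|\le CE_1^4\Delta^2\le\Delta E^{-6}$. Whatever $G'$ is, we obtain
$$
\Big|\int\Phi\,d\mu'\Big|\le C\Delta E^{-6}. \tag{6}
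$$

*Step 4: $\Phi$ has a negative mean under $\mu$.* By (5), $|FQ\Pi^2|\le CE_1^4\Delta^2\le\Delta E^{-6}$ on the trajectory of $\theta$. The function $\psi(t)\Pi(x_\theta(t))$ has modulus at least $E^{-1}$ at $t_0$, and its derivative is bounded by $CE^2$. Hence $|(Q\Pi)(x_\theta(t))|\ge1/(3E)$ on an interval of length $cE^{-3}$ around $t_0$. Since $G\ge c_G\,dt$ there,
$$
\int\Phi\,d\mu\le\Delta E^{-6}-\Delta\int Q^2\Pi^2\,d\mu\le\Delta E^{-6}-c\Delta E^{-5}. \tag{7}
$$
Combining (6), (7) and Lemma 2(iii), we find that eventually
$$\rho\ge c\Delta E_1^{-9}\ge\Delta\exp(-M^{\chi+2\eta}).$$
As $\eta$ is arbitrary, (c) follows.

In case (a), integer vectors span $\lambda^\perp$. For $\zeta\notin\mathbb R\lambda$ choose $k,k'\in\mathbb N^D$ with $k-k'\perp\lambda$ and $\langle k-k',\zeta\rangle\ge2$. Use $z^k-z^{k'}$ in place of the polynomial of Lemma 4. It vanishes on $e^{-\lambda t}$, has gradient $k-k'$ at $(1,\dots,1)$, and is nonzero where $|p_j|=e^{\zeta_j}$.

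Now $F$ and $\Pi$ are fixed, and (6) and (7) hold with $E$ a sufficiently large constant. The degree and coefficients of $\Phi$ stay bounded, so $|\int\Phi\,d(\mu-\mu')|\le C\rho$. Thus $\rho\ge c\Delta$, and Theorem 2 is proved. ∎

## 4 Uncertainty quantification without a prescribed time distribution

### 4.1 Problem setup

Fix $0<\varepsilon<1/2$. We seek confidence sets for $\theta$ with coverage $1-\varepsilon$ for every time distribution. For the lower bound we demand much less. Call a sequence of sets $\mathcal C_n$ **locally valid** at $(\theta,G)$ if, for some $r\in\mathbb N$ and $\delta>0$,
$$
\liminf_{n\to\infty}\ \inf\ P_{\theta',G'}(\theta'\in\mathcal C_n)\ge1-\varepsilon .
$$
The infimum is over $\theta'$ and probability measures $G'=G+\nu\,dt$, with $\nu$ smooth and $|\theta'-\theta|+\|\nu\|_{C^r}\le\delta$.

### 4.2 Confidence set construction through moment projection

**Proposal 1.** Compute $\hat{\mathsf m}_k=n^{-1}\sum_{c}U_k(Y_c)$ and set
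$$
\hat{\mathcal C}_n=\Big\{\theta'\in\Theta:\ \min_{G'}\|\hat{\mathsf m}-\mathsf m(\mu_{\theta',G'})\|_*\le(\varepsilon n)^{-1/2}\Big\}.
$$
As a point estimate, take a measurable minimizer $(\hat\theta,\hat G)$ of the same criterion.

The construction uses no arithmetic information about the rates. Write $\Delta_n(a)=n^{-1/2}\exp\{(\log n)^a\}$.

**Theorem 3.** *(i) For every $n$, every $\theta\in\Theta$ and every $G$, we have $P_{\theta,G}(\theta\in\hat{\mathcal C}_n)\ge1-\varepsilon$.*

*Now let $(\theta,G)$ be regular, and let $0<\eta<\chi=1/(4d-1)$.*

*(ii) In probability, $\hat\theta\to\theta$ and $\hat G\to G$ weakly. If $\lambda$ is of Roth type, then with probability tending to one,*
$$\operatorname{diam}\hat{\mathcal C}_n+|\hat\theta-\theta|\le\Delta_n(\chi+\eta).$$
*If $\lambda$ is commensurate, the left side is $O_P(n^{-1/2})$.*

*(iii) If $\lambda$ is of Roth type, every locally valid sequence $\mathcal C_n$ satisfies*
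$$
\liminf_{n\to\infty}\ \inf_{|\theta'-\theta|\le\Delta_n(\chi-\eta)}P_{\theta,G}\big(\theta\in\mathcal C_n\text{ and }\theta'\in\mathcal C_n\big)\ge1-2\varepsilon .
$$
*If $\lambda$ is only rationally independent, the same holds with radius $An^{-1/2}$, for every fixed $A$.*

*Proof.* The weights $2^{-|k|-D}$ sum to one. By (2) and Lemma 2(i),
$$\mathbb E\|\hat{\mathsf m}-\mathsf m(\mu_{\theta,G})\|_*^2\le1/n .$$
Markov's inequality gives (i).

By the triangle inequality, $\mu_{\hat\theta,\hat G}$ is at $\rho$-distance $O_P(n^{-1/2})$ from $\mu$. Likewise $\mathcal R(\theta')=O_P(n^{-1/2})$, uniformly over $\theta'\in\hat{\mathcal C}_n\cup\{\hat\theta\}$. Compactness and Theorem 1(i) give consistency, and show that these $\theta'$ tend uniformly to $\theta$ in probability. The commensurate case follows from Theorem 2(a). In the Roth case, either $\Delta\le n^{-1/2}$ or $M\le\log n$. In the latter event Theorem 2(c) gives
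$$\Delta\le\mathcal R(\theta')\exp\{(\log n)^{\chi+\eta/2}\}.$$
This proves (ii).

For (iii), let $0<\Delta\le\Delta_n(\chi-\eta)$, so that $M\ge\frac14\log n$ for large $n$. Theorem 2(c) supplies $G'=G+\nu\,dt$, with $\nu\to0$ in $C^r$, for which
$$
\sqrt n\,H\le\exp\big\{(\log n)^{\chi-\eta}-(\tfrac14\log n)^{\chi-\eta/2}\big\}\longrightarrow0 .
$$
The total variation distance between the laws of the two samples is at most $\sqrt nH$. Local validity therefore gives $P_{\theta,G}(\theta'\in\mathcal C_n)\ge1-\varepsilon-o(1)$, uniformly in $\theta'$. Intersect this event with $\{\theta\in\mathcal C_n\}$. The last assertion follows in the same way from Theorem 2(b). ∎

**Remark 2.** Part (iii) holds in every direction. It therefore applies to intervals for any smooth function of $\theta$ with nonzero gradient. Examples are a single rate, a re-scaling constant, and the velocity $\beta_gu_g-\gamma_gs_g$ at a given state with $s_g>0$.

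The intervals of [4] are derived with a separate latent time for each gene, which corresponds to $d=1$. At a regular parameter with $\gamma/\beta$ irrational, no interval of length $O_P(n^{-1/2})$ is locally valid at the uniform time density. This statement does not concern the situation in which the time distribution is known exactly.

**Remark 3.** For fixed $\theta'$, the minimization over $G'$ is convex. The sum in $\|\cdot\|_*$ may be restricted to $|k|\le2\log n$ without changing Theorem 3, because the omitted terms contribute $o(1/n)$ to $\rho^2$.

The fit also assigns a gene-shared time to a cell with observation $y$, namely the posterior mean of $t$ under $(\hat\theta,\hat G)$. The noise density is continuous in the mean. So by (ii), for each $y$ this time converges in probability to the posterior mean under the true pair.

## 5 Worst-case accuracy of time-scale fixation

### 5.1 Problem setup

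Theorem 3 shows that $\hat\theta$ has error at most $n^{-1/2+o(1)}$ at almost every parameter. We now ask whether any polynomial rate holds uniformly.

Let $\mathcal U\subset\Theta$ be nonempty and open. Fix $r\in\mathbb N$ and $\delta_0>0$. Let $\mathcal G$ consist of the time distributions whose densities are smooth and within $\delta_0$ of $1/T$ in $C^r$. The target $\vartheta$ is $\gamma_1=\gamma_1/\beta_1$ if $d=1$. If $d\ge2$, it is the re-scaling constant $\beta_g$ for any fixed $g\ge2$.

### 5.2 Lower bound through nearly commensurate rates

**Theorem 4.** *Put $\kappa_n=(\log\log\log n/\log\log n)^{1/2}$. There is $C$ such that, for all large $n$ and every estimator $\hat\vartheta$,*
$$
\sup_{\theta\in\mathcal U,\ G\in\mathcal G}P_{\theta,G}\big(|\hat\vartheta-\vartheta|\ge n^{-C\kappa_n}\big)\ge\frac13 .
$$
*In particular, the minimax mean absolute error is $n^{-o(1)}$.*

The proof is in Appendix B. The difficult parameters lie close to commensurate ones. A commensurate trajectory satisfies polynomial equations, so a small departure $\delta$ from it is easy to detect. Measuring $\delta$ precisely is much harder. Only a few powers of $\delta$ are visible above the sampling error, and a smooth change of $G$ can compensate for all of them.

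## 6 Discussion and conclusion

For regular pairs in the on/off model, a snapshot determines the relative time scales of all genes without a prescribed distribution of cell times. Valid confidence sets exist at every sample size. At almost every parameter they must exceed the parametric size by the factor $\exp\{(\log n)^{1/(4d-1)+o(1)}\}$, and this factor suffices. It quantifies the benefit of a gene-shared time over gene-by-gene fitting. Theorem 4 also shows that the width must be chosen from the data: a deterministic width valid on an open parameter set cannot decay polynomially.

The rates are asymptotic in $n$ with $d$ fixed, and we do not track the dependence of constants on $d$. We have not determined the exact order of the minimax error within $n^{-o(1)}$, nor tested Proposal 1 numerically. Branching trajectories, transcriptional bursting and unknown cell size factors are outside the model. The lower bounds persist in any larger model that contains ours, while upper bounds there would need further work.

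## Appendix A Proof of some lemmas

Let $B_W$ denote the bounded real functions on $\mathbb R$ that extend to entire functions of exponential type at most $W$. Put $\operatorname{sinc}y=\sin y/y$. We use two classical results.

- *Bernstein's inequality* [23]: if $f\in B_W$, then $\|f^{(j)}\|_\infty\le W^j\|f\|_\infty$.
- *Minkowski's second theorem* [24]: the product of the successive minima of a symmetric convex body $K\subset\mathbb R^D$, with respect to $\mathbb Z^D$, is at most $2^D/\operatorname{vol}K$.

### Proof of Lemma 1

Use the coordinates
$$y_{2g-1}=u_g,\qquad y_{2g}=u_g+\frac{\beta_g-\gamma_g}{\beta_g}s_g .$$
Both satisfy $\dot y_j=\alpha_g\mathbf 1_{\{t\le\tau_g\}}-\lambda_jy_j$ and $y_j(0)=0$. On $I$, therefore, $y_j-\bar y_j$ is a nonzero multiple of $e^{-\lambda_jt}$, where $\bar y_j=\alpha_g/\lambda_j$ if the gene is on and $\bar y_j=0$ if it is off. Normalizing these differences defines $L_I$.

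On another stage, $p_j(t)=c_j+c_j'e^{-\lambda_jt}$ with $c_j'\ne0$, so each coordinate vanishes at most once. Some gene has a different on/off status there. For its two indices $i,j$ we have $c_ic_j\ne0$, and
$$
\frac d{dt}\frac{\log|p_j|}{\lambda_j}=-\frac1{1+(c_j/c_j')e^{\lambda_jt}},
$$
with the same formula for $i$. Since $\lambda_i\ne\lambda_j$, these two derivatives agree at most once. By Rolle's theorem, $\lambda_i^{-1}\log|p_i|=\lambda_j^{-1}\log|p_j|$ at only finitely many times. ∎

### Proof of Lemma 2

(i) For one coordinate with mean $x$ and variance $v\le R$, both noise models give
$$
\mathbb EU_j^2=\sum_{i=0}^j\binom ji^2i!\,v^ix^{2(j-i)}\le\big(x+\sqrt{jv}\big)^{2j}.
$$
Independence yields the bound $V_k^2$. By Cauchy–Schwarz, $|\int U_k(p_\mu-p_{\mu'})|\le2V_kH$, so $\rho\le2H$.

(ii) This is the moment comparison argument of [17]. Let $p_x$ be the noise density with mean $x$. Then $p_\mu\ge c\,p_a$ for a suitable $a\in[0,R]^D$. In the Gaussian case take the mean of $\mu$ and use Jensen's inequality. In the Poisson case take $a=(c_0,\dots,c_0)$. With $v=\sigma^2$ or $v=c_0$ respectively, direct calculation gives
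$$\int p_xp_{x'}/p_a=\exp\big(\langle x-a,x'-a\rangle/v\big).$$
Consequently
$$
H^2\le C\int\frac{(p_\mu-p_{\mu'})^2}{p_a}=C\sum_k\frac{\big(\int(x-a)^k\,d(\mu-\mu')\big)^2}{v^{|k|}\,k!}.
$$
Expand $(x-a)^k$ in monomials of $Lx$. The coefficients have absolute sum at most $C^{|k|}$. Finally use $\sum_{|k|=j}1/k!=D^j/j!$.

(iii) For $|k|\le C_1M$ and large $M$, we have $2^{|k|/2}V_k\le M^{|k|}$. ∎

### Proof of Lemma 3

We multiply an interpolating entire function by the transform of a bump, as in the moment method of control theory [21].

Put $W=2\pi(m\max_j\lambda_j)^{1/2}/\delta_m$. Distinct points of
$$\mathcal Y=\{\pm\langle k,\lambda\rangle^{1/2}:k\in\mathbb N^D,\ |k|\le m\}$$
are at least $\pi/W$ apart. So the matrix $(\operatorname{sinc}^2(W(y-y')))_{y,y'\in\mathcal Y}$ has unit diagonal and off-diagonal row sums at most $2\sum_{j\ge1}(\pi j)^{-2}=1/3$. Its inverse has $\ell^\infty$ operator norm at most $3/2$.

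Choose a probability density $\varphi\in C_c^\infty(I_0)$ in the Gevrey class of order $a=2-1/(1+\kappa)>1$, so that $\|\varphi^{(j)}\|_\infty\le C^{j+1}(j!)^a$. For $\omega\ge0$ we have $e^{-T\omega}\le\hat\varphi(\omega)\le1$. There is a unique function $f(y)=\sum_{y'\in\mathcal Y}c_{y'}\operatorname{sinc}^2(W(y-y'))$ with
$$f\big(\pm\langle k,\lambda\rangle^{1/2}\big)=b_k/\hat\varphi(\langle k,\lambda\rangle).$$
It is even by uniqueness, belongs to $B_{2W}$, and satisfies $\|f\|_\infty\le C^m$.

Write $f(y)=\sum_jf_jy^{2j}$. Bernstein's inequality gives $|f_j|\le C^m(2W)^{2j}/(2j)!$. Define $\nu=\sum_jf_j\varphi^{(j)}$. Then
$$
\|\nu\|_{C^r}\le C_rC^m\sum_j\frac{(C_rW^2)^j}{(j!)^{1/(1+\kappa)}}\le\exp\big(C_r'W^{2(1+\kappa)}\big).
$$
Integration by parts gives $\hat\nu(\omega)=f(\sqrt\omega)\hat\varphi(\omega)$, which yields the other two assertions. ∎

### Proof of Lemma 4

We first need a sampling inequality that tolerates a gap.

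**Lemma 5.** *There is an absolute constant $c_1>0$ with the following property. Suppose $a,W>0$, $aW\ge1$, and every real $y$ with $|y|\ge a$ is within $c_1/W$ of a point of $\mathcal Y\subset\mathbb R$. Then every $f\in B_W$ satisfies*
$$\sup_{|y|\ge2a}|f(y)|\le2\sup_{\mathcal Y}|f|.$$

*Proof.* Call the left side $A$. Interpolate $f$ at $J+1$ equally spaced points from $2a$ to $3a$, where $J=\lceil10e\,aW\rceil$. For $|y|\le2a$, Lagrange's formula with remainder and Bernstein's inequality give
$$
|f(y)|\le\frac{(10J)^J}{J!}A+\frac{(5aW)^{J+1}}{(J+1)!}\|f\|_\infty\le(10e)^JA+\tfrac12\|f\|_\infty .
$$
Hence $\|f\|_\infty\le e^{C_0aW}A$ for an absolute constant $C_0$.

For $|y_0|\ge2a$ put
$$f_0(y)=f(y)\operatorname{sinc}^{J'}\!\big(3(y-y_0)/a\big),\qquad J'=\lceil C_0aW\rceil+1 .$$
Then $f_0\in B_{C_1W}$ for an absolute constant $C_1$, and $|f_0|\le A/3$ on $[-a,a]$. Elsewhere Bernstein's inequality gives $|f_0|\le\sup_{\mathcal Y}|f|+c_1C_1\|f_0\|_\infty$. With $c_1=1/(2C_1)$ we get
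$$|f(y_0)|\le\|f_0\|_\infty\le\max\big(A/3,\ 2\sup\nolimits_{\mathcal Y}|f|\big).$$
Take the supremum over $y_0$. ∎

We now approximate one monomial, on the curve, by monomials whose exponents lie near the ray through $\ell=\lambda/\langle\lambda,\lambda\rangle$.

*Step 1: frequencies near the ray.* Fix a small $\kappa>0$, put $A=m^{1-\kappa}$, and let
$$K=\{v\in\mathbb R^D:\ |v-\langle v,\lambda\rangle\ell|\le A,\ \ |\langle v,\lambda\rangle|\le A^{-(D-1)-\kappa}\}.$$
By (3) with $\kappa/2$, this body contains no nonzero integer vector when $M$ is large. Its volume is $cA^{-\kappa}$. By Minkowski's theorem, $CA^\kappa K$ contains $D$ linearly independent integer vectors. Round the coordinates of $y^2\ell$ in this basis. For each $|y|\ge\sqrt m$ we obtain $k\in\mathbb Z^D$ with
$$
|k-y^2\ell|\le Cm^{1-\kappa^2},\qquad|\langle k,\lambda\rangle-y^2|\le Cm^{-(D-1)(1-\kappa)} .
$$
Since $\ell$ has positive coordinates, $k\in\mathbb N^D$ for large $M$.

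Let $\mathcal Y$ be the set of all numbers $\pm\langle k,\lambda\rangle^{1/2}$ so obtained. It is locally finite. For $y\in\mathcal Y$, let $k(y)$ be the corresponding exponent, so that $\langle k(y),\lambda\rangle=y^2$ and $|k(y)-y^2\ell|=o(m)$ uniformly. If $\kappa$ is small and $M$ is large, every real $y$ with $|y|\ge\sqrt m$ is within
$$Cm^{-1/2-(D-1)(1-\kappa)}\le M^{-1/2-\eta}$$
of $\mathcal Y$. So Lemma 5 applies with $a=\sqrt m$ and $W=\Lambda\sqrt M$, where $\Lambda=\log^2M$.

*Step 2: the polynomial.* Let $w$ be a positive multiple of the orthogonal projection of $\zeta$ onto $\lambda^\perp$, small enough that $9\ell+w$ has positive coordinates. Put
$$k_*=\lfloor m(9\ell+w)\rfloor,\qquad y_*=\langle k_*,\lambda\rangle^{1/2}.$$
Then $y_*^2=9m+O(1)$, so $y_*\ge2\sqrt m$.

We use the duality between sampling and balayage due to Beurling [22]. By Lemma 5 and the Hahn–Banach theorem in $c_0(\mathcal Y)$, there are real numbers $c_y$ with $\sum|c_y|\le2$ and
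$$
f(y_*)=\sum_{y\in\mathcal Y}c_yf(y)\qquad\text{for all }f\in B_W\text{ vanishing at infinity}. \tag{8}
$$
With $r_y=|y-y_*|$ and $a_y=c_ye^{-\Lambda r_y^2}$, define
$$F(z)=z^{k_*}-\sum_{y\in\mathcal Y,\ r_y\le\sqrt M}a_yz^{k(y)} .$$
Since $\sqrt m\,r_y\le m/\sqrt\Lambda+\sqrt\Lambda\,r_y^2$, we have, uniformly in $y$,
$$
|k(y)|\le C(m+r_y^2),\qquad|k(y)-9m\ell|\le o(m)+C\sqrt\Lambda\,r_y^2 . \tag{9}
$$

*Step 3: verification.* The first bound in (9) gives (i), because $m\le M$ and $\Lambda/\log M\to\infty$.

For (ii), consider the Gaussian function
$$f_t(y)=e^{-ty^2-\Lambda(y-y_*)^2}\le e^{Cm-\Lambda(y-y_*)^2/2},\qquad |t|\le T .$$
If $\bar y$ is its maximum point, then $f_t(y)=f_t(\bar y)\,\mathbb E\cos(\Xi(y-\bar y))$ with $\Xi\sim N(0,2(\Lambda+t))$. Restricting the expectation to $|\Xi|\le W$ gives a function in $B_W$ that vanishes at infinity. The uniform error is at most $2e^{Cm-M\Lambda/8}$. Apply (8) to this function and discard the terms with $r_y>\sqrt M$. Since $c_yf_t(y)=a_y(e^{-\lambda t})^{k(y)}$, we obtain
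$$|F(e^{-\lambda t})|\le Ce^{Cm-M\Lambda/8}\le e^{-2M}.$$

Taking $t=0$ shows that the retained coefficients satisfy $\sum a_y=1+O(e^{-2M})$. The second bound in (9) then gives $\sum a_yk(y)=9m\ell+o(m)$, which proves (iii).

Finally, if $|p_j|=e^{\zeta_j}$, then (9) gives
$$
\sum|a_y||p^{k(y)}|\le e^{9m\langle\ell,\zeta\rangle+o(m)},\qquad\text{while}\qquad|p^{k_*}|=e^{9m\langle\ell,\zeta\rangle+m\langle w,\zeta\rangle+O(1)} .
$$
As $\langle w,\zeta\rangle>0$, the monomial $p^{k_*}$ dominates, and (iv) follows. ∎

## Appendix B Proof of Theorem 4

**Lemma 6.** *Fix an open interval $I_0\subset(0,T)$ and integers $q\ge1$, $r\ge0$. Let $K\ge1$, $J\ge2$, and $|b_{ij}|\le1$ for $0\le i\le K$, $0\le j<J$. There is $\nu\in C_c^\infty(I_0)$ with*
$$\int e^{-it/q}t^j\nu(t)\,dt=b_{ij},\qquad\|\nu\|_{C^r}\le(CJ)^{(K+1)J}.$$

Here and below, $i$ is an integer index.

*Proof.* Put $p=(K+1)J$. Convolve a fixed smooth bump with $p$ uniform densities of width $c/p$. This gives a probability density $\varphi\in C_c^\infty(I_0)$ with $\|\varphi^{(j)}\|_{C^r}\le C(C_1p)^j$ for $j\le p$.

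Consider the disjoint discs with centers $i/q$ and radius $\min(1/(3q),1/T)$. On them, $|\hat\varphi(\omega)|\ge\cos(1)e^{-T|\omega|}$. On the $i$th disc define
$$f(\omega)=\hat\varphi(\omega)^{-1}\sum_{j<J}b_{ij}(i/q-\omega)^j/j!,$$
so that $|f|\le C^{K+1}$. Let $P$ be the polynomial of degree less than $p$ that matches $f$ and its first $J-1$ derivatives at every center. Then $\nu=P(d/dt)\varphi$ has transform $P\hat\varphi$, and so has the required moments.

To bound $P$, let $\Omega(\omega)=\prod_{i=0}^K(\omega-i/q)^J$. Outside the discs, Hermite's formula gives
$$
P(\omega)=\frac{\Omega(\omega)}{2\pi\sqrt{-1}}\oint\frac{f(z)}{\Omega(z)(\omega-z)}\,dz,
$$
where the integral is over their boundaries. On the $i$th boundary,
$$|\Omega|\ge\big(c^{K+1}i!\,(K-i)!\big)^J\ge\big(c'(K+1)\big)^p.$$
Fix a large $C_2\ge2C_1$. On $|\omega|=C_2p$ we have $|\Omega|\le(Cp)^p$, and hence $|P|\le(CJ)^p$. By Cauchy's estimate, the $j$th coefficient of $P$ is at most $(CJ)^p(C_2p)^{-j}$ in modulus. Summing against the bounds for $\varphi^{(j)}$ finishes the proof. ∎

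*Proof of Theorem 4.* Let $G$ be uniform. Choose $\theta^0\in\mathcal U$ such that $(\theta^0,G)$ is regular and $\lambda^0\in q^{-1}\mathbb N^D$ for some integer $q$. Put
$$
m=\Big\lceil\frac{3\log n}{\log\log n}\Big\rceil,\qquad J=\lceil1/\kappa_n\rceil,\qquad\delta=n^{-1/J}.
$$

*Step 1: two nearby trajectories.* Define a family $\theta(a)$ and a vector $w$ as follows.

- If $d=1$, multiply $\gamma_1^0$ by $1+a$, and put $w=(0,\gamma^0_1)$.
- If $d\ge2$, multiply $\alpha_g^0,\beta_g^0,\gamma_g^0$ by $1+a$ and divide $\tau_g^0$ by $1+a$. This speeds up the clock of gene $g$. Let $w$ equal $\lambda^0$ in the two coordinates of gene $g$ and zero elsewhere.

Take $\theta'=\theta(\delta)$ and $\theta=\theta(\delta+\delta\xi)$, where $\xi\in(0,1)$ is chosen below. For large $n$ both lie in $\mathcal U$. Their stages $I_l'$ and $I_l$ correspond to those of $\theta^0$, and the endpoints of $I_l'$ and $I_l$ differ by $O(\delta\xi)$.

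Put $Z(t,\tilde t)=\exp(-\lambda^0t-\delta w\tilde t)$. There are affine maps $L_l$, uniformly bounded together with their inverses, such that
$$
L_lx_{\theta'}(t)=Z(t,t)\ \text{ on }I_l',\qquad L_lx_\theta(t)=Z(t,\tilde t_l(t))\ \text{ on }I_l,\qquad|\tilde t_l(t)-t|\le C\xi .
$$
For $d\ge2$, use the maps of Lemma 1 for $\theta^0$ with base time $0$, and take $\tilde t_l(t)=(1+\xi)t$. For $d=1$, use those for $\theta'$. The first coordinates of the two trajectories then agree. Their second coordinates are bounded below and differ by $O(\delta\xi)$, so taking logarithms defines $\tilde t_l$.

*Step 2: matching moments.* Put $K=\lceil qm\max_j\lambda_j^0\rceil$. For each $l$, fix an open interval whose closure lies in the interior of the $l$th stage of $\theta^0$. By Lemma 6, choose $\nu_l$ supported there with
$$
\int e^{-it/q}t^j\nu_l\,dt=\int_{I_l}e^{-it/q}\,\tilde t_l(t)^j\,dG-\int_{I_l'}e^{-it/q}t^j\,dG,\qquad i\le K,\ j<J. \tag{10}
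$$
The right side is at most $C^J\xi$ in modulus. So we can arrange $\|\nu_l\|_{C^r}\le\xi\exp(C_0mJ\log J)$, with $C_0$ independent of $\xi$. Set
$$\xi=\exp(-2C_0mJ\log J),\qquad G'=G+\sum_l\nu_l\,dt .$$
Summing (10) over $l$ for $i=j=0$ shows that $G'$ has mass one. Thus $G'\in\mathcal G$ for large $n$.

For $|k|\le m$ we have
$$Z(t,\tilde t)^k=e^{-it/q}\exp(-\delta\langle k,w\rangle\tilde t),\qquad i=q\langle k,\lambda^0\rangle\in\{0,\dots,K\}.$$
Expand the second factor through order $J-1$. Since $\delta m\to0$, the remainder is at most $(C\delta m)^J$. By (10), the retained terms have equal integrals under the two models on each stage. Transforming back by $L_l^{-1}$ and summing over stages gives
$$\Big|\int x^k\,d(\mu_{\theta,G}-\mu_{\theta',G'})\Big|\le C^m(C\delta m)^J,\qquad|k|\le m .$$

*Step 3: testing.* All higher moments are bounded by $R^{|k|}$, and the hypothesis of Lemma 2(ii) holds uniformly near $\theta^0$. Hence
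$$H\le C^m(C\delta m)^J+C^m/\sqrt{m!}=n^{-1+o(1)} .$$
The total variation distance between the two samples therefore tends to zero.

Both $(\log n)/J$ and $mJ\log J$ are $O(\kappa_n\log n)$. So, for a suitable $C$, the two values of $\vartheta$ differ by at least $c\delta\xi\ge2n^{-C\kappa_n}$. No estimate can be at distance less than $n^{-C\kappa_n}$ from both. The two error probabilities thus sum to at least $1-o(1)$, and one of them exceeds $1/3$. Since $\Theta$ is bounded, the minimax mean absolute error is $n^{-o(1)}$. ∎
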